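# The Price of Matching Interference: Restricted Strong Convexity Is Superlinear in the Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** A matching platform observes its reward matrix one matching at a time, so the sampled entries are dependent. Tang, Chen, and Xu (2026) analyze matrix completion in this setting through a restricted strong convexity inequality with remainder of order $r^2N\log N$, for rank $r$ and market size $N$. Independent entries give $rN\log N$. We show that a superlinear dependence on the rank is unavoidable. Under their assumptions, the remainder must be $\Omega(r^2N)$ already when $\log N=r^{4/5+o(1)}$, so its rank exponent cannot be lowered below $6/5$. The proof builds a coding scheme whose decoder is the entry-wise square of a low-rank matrix. We also determine how far their linearization technique extends to other losses. Uniform accuracy $\epsilon$ for Lipschitz losses takes $(r\epsilon)^{\Theta(1/\epsilon)}\log N$ matchings, against $O(r/\epsilon^2)$ equally large batches of independent entries. A continuous loss admits a polynomial bound exactly when it is a polynomial.

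## 1. Introduction

A platform that assigns workers to jobs learns the rewards of the pairs it has matched. When the reward matrix has low rank, a few matchings should reveal much about the remaining pairs. The difficulty is that entries of one matching never share a row or column, and may be tied together in many other ways.

Tang, Chen, and Xu (2026) call this dependence *matching interference*. They allow any distribution over matchings that gives every pair a fair chance of being matched. For an $N\times N$ matrix of rank $r$ and $n$ matchings, they prove a Frobenius error of $\widetilde O(rN/\sqrt n)$ and a lower bound of $\Omega(N\sqrt{r/n})$.

**Linearization.** The extra $\sqrt r$ enters through their restricted strong convexity (RSC) inequality, which compares the sampled and expected energy of every bounded low-rank matrix. For independent entries, the contraction inequality gives RSC with a remainder linear in $r$. For matchings, they instead treat the energy of $\Delta$ as a linear function of the Hadamard square $\Delta\circ\Delta$, whose rank can be of order $r^2$.

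This raises two questions. *Would a better argument restore the linear dependence on the rank? And is there a substitute for contraction that handles losses other than the square?* We answer both negatively; see Table 1.

| Sampling and source | RSC remainder | Batches for uniform accuracy $\epsilon$, Lipschitz loss |
|---|---|---|
| Independent entries (Klopp 2014, Srebro and Shraibman 2005) | $O(rN\log N)$ | $O(r/\epsilon^2)$ |
| Matchings (Tang et al. 2026) | $O(r^2N\log N)$ | Not studied |
| Matchings (**this paper**) | Can be $r^{6/5-o(1)}N\log N$ | $(r\epsilon)^{\Theta(1/\epsilon)}\log N$ |

*Table 1. A batch has $N$ entries. In the middle column, the overlap parameter is constant and $n$ is at most polynomial in $N$.*

**Contributions.** First, we construct a sampling distribution under which RSC fails for $\Omega(r^2)$ matchings, although $r\log N\le r^{9/5+o(1)}$. The distribution satisfies all the sampling assumptions of Tang et al., with an overlap parameter arbitrarily close to its best value. The main ingredient is a short *additive code*, defined in Section 3.2.

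Second, we show that approximating a Lipschitz loss by a polynomial and then linearizing is optimal, up to a constant in the exponent. The losses that admit polynomial sample complexity are exactly the polynomials.

These are lower bounds on the uniform inequalities, and they hold for every method of proof. They are not minimax lower bounds for estimation.

### 1.1. Related Literature

*Matrix Completion.* Negahban and Wainwright (2012) and Klopp (2014) develop RSC for independent entries. Duan et al. (2025) obtain entry-wise rates and inference from matchings. Their one-to-one model draws matchings uniformly, and they treat the rank as a constant. We know of no earlier superlinear lower bound in the rank for RSC under matching interference.

*Locally Decodable Codes.* Briët, Dvir, and Gopi (2019) show that locally decodable codes correspond to distributions over smooth functions that defy a uniform law of large numbers. We borrow their principle of encoding the set of observed samples as the message. Their functions are general low-degree polynomials. Here the sample must be a matching, the codeword a bounded low-rank matrix, and the decoder a prescribed function of one entry.

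We also use the set systems of Barrington, Beigel, and Rudich (1994) and Grolmusz (2000). Our Lemma 2 is a variant of the three-query codes of Yekhanin (2008) and Efremenko (2012); see also Boyle et al. (2022). Its use of two characteristics, and the parity identity behind Lemma 4, follow the retrieval scheme of Dvir and Gopi (2016) and its simplification by Liu, Vaikuntanathan, and Wee (2017).

*Private Computation.* Additive codes resemble the private simultaneous messages protocols of Feige, Kilian, and Naor (1994). We take the masked multilinear expansion from Chor et al. (1998) and Beimel et al. (2014). Our second layer adapts the conditional disclosure of secrets, as in Liu et al. (2017). In such protocols the messages may depend on the function being computed, whereas our matchings must be fixed in advance. Composing with a three-query code removes this dependence.

A recent preprint reduces two-server retrieval from an $m$-bit database to $2^{O((\log\log m)^2)}$ bits of communication (arXiv:2612.15483, Theorem 22). A communication bound alone does not give the decoder structure we need, and we do not use that result.

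**Outline.** Section 2 fixes the model. Section 3 treats the squared loss, and Section 4 treats general losses. The proofs are in the appendices.

## 2. Problem Formulation

**Notation.** We write $[k]=\{1,\dots,k\}$, $\langle\cdot,\cdot\rangle$ for the trace inner product, and $\circ$ for the entry-wise product. The norm $\|\Delta\|_\infty$ is the largest absolute entry. A function $\phi$ acts on a matrix entry by entry. Logarithms are natural.

**Sampling.** We consider a balanced market with $N$ worker types and $N$ job types, so a matching is an $N\times N$ permutation matrix. The matchings $X_1,\dots,X_n$ are independent draws from a distribution $\Pi$ with mean $\pi=\mathbb E X_1$. We say that $\Pi$ has *overlap $p$* if $\pi_{ij}\ge 1/(pN)$ for all $i,j$. Define
$$
\mathcal C(r)=\{\Delta\in\mathbb R^{N\times N}:\operatorname{rank}\Delta\le r,\ \|\Delta\|_\infty\le1\},
\qquad
\|\Delta\|_\Pi^2=\langle\pi,\Delta\circ\Delta\rangle .
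$$

**Restricted Strong Convexity.** In this notation, Proposition 1 of Tang et al. (2026) reads as follows, with positive constants $c_0,c_2,c_3$. With probability at least $1-e^{-\alpha}$, every $\Delta\in\mathcal C(r)$ with $n\|\Delta\|_\Pi^2>c_0N\alpha$ satisfies
$$
\sum_{t=1}^n\langle X_t,\Delta\circ\Delta\rangle\ \ge\ c_2\,n\|\Delta\|_\Pi^2-c_3\,p\,r^2N\log(2Nn). \tag{2.1}
$$
We call the subtracted term the *remainder*.

## 3. Lower Bound for Restricted Strong Convexity

### 3.1. Rank Dependence of the Remainder

Our main result produces a low-rank matrix with large expected energy that the sample almost entirely misses.

**Theorem 1.** *Fix $p>1$ and $c\in(0,1]$. There are a constant $\kappa>0$ and thresholds $N_0(r)\le\exp(r^{4/5+o(1)})$ such that, for all large $r$ and all $N\ge N_0(r)$, some distribution $\Pi$ with overlap $p$ has the following property. For every $n\le\kappa r^2$, with probability at least $1-e^{-\kappa n}$, there is a $\Delta\in\mathcal C(r)$ with*
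$$
\|\Delta\|_\Pi^2\ge\kappa N
\qquad\text{and}\qquad
\sum_{t=1}^n\langle X_t,\Delta\circ\Delta\rangle\le\frac c2\,n\|\Delta\|_\Pi^2 .
$$

Appendix A contains the proof. To compare with (2.1), take $c=\min\{c_2,1\}$, $n=\lfloor\kappa r^2\rfloor$, and $N=N_0(r)$. For fixed $\alpha$ and large $r$, the matrix $\Delta$ meets the condition preceding (2.1), and it forces a remainder of $\Omega(r^2N)$. Since $\log(2Nn)\le r^{4/5+o(1)}$, we obtain the following.

**Corollary 1.** *Fix $p>1$ and $\alpha>0$. Suppose (2.1) holds with some $c_2>0$ and remainder $O(r^aN\log^b(2Nn))$, where $a,b\ge0$. Then $a+4b/5\ge2$. In particular, the factor $r^2$ in (2.1) cannot be replaced by $r^a$ for any $a<6/5$.*

Independent entries with the same marginals allow $a=b=1$. The obstruction is therefore caused by the dependence within a matching.

### 3.2. Additive Codes

We need $m^2$ fixed matchings such that any subset of them can be switched off by a matrix of rank $O(m)$. The following object supplies them.

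**Definition 1.** An *additive code of order $m$* is a finite set $\Omega$ with permutations $\sigma_{uv}$ of $\Omega$, indexed by $(u,v)\in\mathbb Z_m^2$, that has the following property. For every $\xi:\mathbb Z_m^2\to\mathbb F_2$, there are $\mathbb F_2$-valued functions $A,B,C$ such that
$$
A(x,u)+B(x,v)+C(\sigma_{uv}(x))=\xi(u,v)\qquad\text{for all }x\in\Omega,\ u,v\in\mathbb Z_m . \tag{3.1}
$$
Its *length* is $\log_2|\Omega|$.

The functions may depend on $\xi$, but the permutations may not. On the matching $\sigma_{uv}$, the difference $(-1)^{A+C}-(-1)^B$ vanishes exactly when $\xi(u,v)=0$. Each of its two terms involves only one of $u$ and $v$, which is what gives rank $O(m)$.

There is an elementary code of length $2m$. Take $\Omega=\mathbb F_2^m\times\mathbb F_2^m$, let $\sigma_{uv}$ add $(e_u,e_v)$, and put $C(y,y')=\sum_{i,j}\xi(i,j)y_iy'_j$. This code has $r^2\asymp r\log N$, which is consistent with a linear remainder. Any polynomial saving in length rules such a remainder out.

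**Theorem 2.** *For every $m$ there is an additive code of order $m$ and length at most $m^{4/5+o(1)}$.*

The construction, in Appendix A.4, has three layers. The first masks the digits of $u$ and $v$. The second simplifies the most expensive terms created by the masks. This leaves $m^{4/5+o(1)}$ terms, each a bit times a function of a very short string. The third layer absorbs each of them at a cost of $m^{o(1)}$.

## 4. Beyond the Squared Loss

For a continuous loss $\phi:[-1,1]\to\mathbb R$, define the uniform deviation
$$
\operatorname{dev}_\phi(n,r,\Pi)=\mathbb E\sup_{\Delta\in\mathcal C(r)}
\left|\frac1{nN}\sum_{t=1}^n\langle X_t-\pi,\phi(\Delta)\rangle\right| .
$$
Let $n^*(r,\epsilon,N)$ be the least integer $n_0$ such that this is at most $\epsilon$ for all $n\ge n_0$, all $1$-Lipschitz $\phi$, and all $\Pi$ with overlap $2$.

**Theorem 3.** *Let $0<\epsilon\le1/144$ and $r\ge6/\epsilon$. For all sufficiently large $N$,*
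$$
(r\epsilon)^{1/(144\epsilon)}\log N\ \le\ n^*(r,\epsilon,N)\ \le\ (r\epsilon)^{7/\epsilon}\log N .
$$

The upper bound applies the linearization of Tang et al. to a polynomial approximation of degree $O(1/\epsilon)$. The lower bound shows that the resulting high powers of the rank are necessary. At accuracy $\epsilon=6/r$, the required number of matchings is exponential in $r$.

The phenomenon is not confined to specially chosen losses, and extra logarithmic factors do not remove it.

**Theorem 4.** *For a continuous $\phi:[-1,1]\to\mathbb R$, the following are equivalent.*

1. *There are $C,\gamma,\beta>0$ such that $\operatorname{dev}_\phi(n,r,\Pi)\le C(r\log N)^\gamma n^{-\beta}$ for all $n$, $r$, $N\ge3$, and $\Pi$ with overlap $2$.*
2. *The function $\phi$ is a polynomial.*

Thus no such bound exists for the absolute, quantile, or logistic loss. Appendix B proves both theorems.

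## 5. Conclusion

Matching interference changes the rank dependence of restricted strong convexity. The best rank exponent in (2.1) lies between $6/5$ and $2$, and we have not determined it. By the proof of Theorem 1, additive codes of length $m^{o(1)}$ would show that it equals $2$. Our construction does not exclude a remainder of $rN\log^2N$, and it does not cover exactly uniform marginals ($p=1$). For general Lipschitz losses, linearization is optimal up to the constant in the exponent.

## Appendix A. Proofs of Theorems 1 and 2

### A.1. Major Steps of the Proof

The first lemma turns an additive code into a market.

**Lemma 1.** *Given an additive code of order $m$, put $N_1=m^2|\Omega|$. There are $N_1\times N_1$ matchings $X^{uv}$, $(u,v)\in\mathbb Z_m^2$, with the following property. For every $\xi:\mathbb Z_m^2\to\{0,1\}$, some matrix $\Delta_\xi$ with entries in $\{-1,0,1\}$ and rank at most $2m$ has absolute value $\xi(u,v)$ at every pair of $X^{uv}$.*

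The second lemma is the three-query code used in the last layer of Theorem 2.

**Lemma 2.** *For every $\ell\ge2$, there are a set $\Omega_\ell$ with $\log|\Omega_\ell|\le\exp(O(\sqrt\ell\log\ell))$ and permutations $\tau_{z,0},\tau_{z,1}$ of $\Omega_\ell$, $z\in\mathbb F_2^\ell$, with the following property. For every $F:\mathbb F_2^\ell\to\mathbb F_2$, there is a $\Gamma:\Omega_\ell\to\mathbb F_2$ such that*
$$
\psi F(z)=\Gamma(\tau_{z,\psi}\omega)+\Gamma(\tau_{z,0}\omega)+\psi\,\Gamma(\omega) \tag{A.1}
$$
*for all $\omega\in\Omega_\ell$, $z\in\mathbb F_2^\ell$, and $\psi\in\mathbb F_2$.*

### A.2. Proof of Theorem 1

Set
$$
\theta=1-\frac1p,\qquad k=\left\lceil\frac{16}{c\theta}\right\rceil,\qquad m=\left\lfloor\frac r{2k}\right\rfloor,\qquad \kappa=\min\left\{\frac\theta4,\frac1{32k^2}\right\}.
$$
For large $r$ we have $m\ge r/(4k)$, so $n\le m^2/2$. Apply Lemma 1 to the code of Theorem 2, and let $N_0(r)=kN_1\le\exp(r^{4/5+o(1)})$.

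For $N\ge N_0(r)$, form $k$ groups, each consisting of $\lfloor N/(kN_1)\rfloor$ copies of the market in Lemma 1. These copies cover at least $N/2$ types on each side. Extend $X^{uv}$ by using it within every copy and matching the leftover types in a fixed way.

Let $\Pi$ draw a uniformly random permutation with probability $1/p$, and otherwise draw $X^{uv}$ with $(u,v)$ uniform. Then $\Pi$ has overlap $p$.

Given the sample, set $\xi(u,v)=0$ if $(u,v)$ was drawn from the second component, and $\xi(u,v)=1$ otherwise. For a row and a column in the same group, let $\Delta$ equal the corresponding entry of $\Delta_\xi$, ignoring which copies they lie in. Let all other entries be zero. Repeating rows and columns preserves rank, so $\operatorname{rank}\Delta\le2mk\le r$.

At least half of the values of $\xi$ equal $1$. Hence
$$
\|\Delta\|_\Pi^2\ge\theta\cdot\frac12\cdot\frac N2=\frac{\theta N}4\ge\kappa N .
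$$

Draws from the second component contribute no energy. Let $H$ be the indicator matrix of pairs in the same group. It does not depend on the sample, has at most $N^2/k$ ones, and dominates $\Delta\circ\Delta$ entry-wise. Put $W_t=\langle X_t,H\rangle/N$ if draw $t$ comes from the first component, and $W_t=0$ otherwise.

The $W_t$ are independent, lie in $[0,1]$, and have mean at most $1/k$. By Hoeffding's inequality, with probability at least $1-e^{-2n/k^2}\ge1-e^{-\kappa n}$,
$$
\sum_t\langle X_t,\Delta\circ\Delta\rangle\le N\sum_tW_t\le\frac{2nN}k\le\frac c2\,n\,\frac{\theta N}4\le\frac c2\,n\|\Delta\|_\Pi^2 .\qquad\square
$$

### A.3. Proof of Lemma 1

Index rows and columns by $\Omega\times\mathbb Z_m^2$. Let $X^{uv}$ match row $(x,a,b)$ with column $(\sigma_{uv}(x),a+u,b+v)$. With $A,B,C$ as in (3.1), define
$$
\Delta_\xi\big((x,a,b),(y,a',b')\big)=\frac12\Big[(-1)^{A(x,a'-a)+C(y)}-(-1)^{B(x,b'-b)}\Big].
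$$
The first term in the brackets equals
$$
\sum_{j\in\mathbb Z_m}(-1)^{A(x,j-a)}\cdot\mathbb 1\{a'=j\}(-1)^{C(y)},
$$
so it has rank at most $m$. The second depends on the column only through $b'$, so it also has rank at most $m$. At a pair of $X^{uv}$, identity (3.1) says that the two terms agree if $\xi(u,v)=0$ and are opposite otherwise. $\square$

### A.4. Proof of Theorem 2

We may assume that $m$ is large. Vectors and forms in this proof are over $\mathbb F_2$. Put
$$
h=\lceil\sqrt{\log m}\,\rceil,\qquad D=\lceil\log m/\log h\rceil,\qquad \ell=2hD,
$$
so that $m\le h^D\le hm$. Fix an injection of $\mathbb Z_m$ into $[h]^D$. The digits of $u$ occupy the slots $P=\{1,\dots,D\}$, and those of $v$ occupy $Q=\{D+1,\dots,2D\}$.

Let $w_i\in\mathbb F_2^h$ be the basis vector indexed by the digit in slot $i$. Given $\xi$, choose a multilinear form $f$ with
$$
f(w_1,\dots,w_{2D})=\xi(u,v)\qquad\text{for all }u,v .
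$$

The set $\Omega$ will be a product of three layers. On each layer, $\sigma_{uv}$ acts by a permutation determined by $(u,v)$ and the input coordinates of the earlier layers. Such a triangular map is a permutation of $\Omega$. None of these permutations will depend on $\xi$.

**Terminology.** For fixed $\xi$, call a function of $(x,u,v)$

- *left* if it depends only on $(x,u)$;
- *right* if it depends only on $(x,v)$;
- *visible* if it depends only on $\sigma_{uv}(x)$.

Coordinates of $x$ are both left and right. All three properties persist when a layer is appended. Our task is to write $\xi(u,v)$ as a sum of left, right, and visible terms.

A *cross term* is a product $\psi F(z)$ with $\psi\in\mathbb F_2$ and $z\in\mathbb F_2^\ell$, where one of $\psi,z$ is left and the other is right. Neither $\psi$ nor $z$ may depend on $\xi$, but the function $F:\mathbb F_2^\ell\to\mathbb F_2$ may.

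**Expansion rule.** Consider a multilinear form with at most $2D$ slots, evaluated at vectors that do not depend on $\xi$. Suppose the vectors in a set $S$ of slots are left and all the others are right, or vice versa. Expanding the slots of $S$ in the standard basis writes the value as a sum of $h^{|S|}$ cross terms. In each term, $\psi$ is a product of one coordinate from each vector in $S$, and $z$ is the list of the remaining vectors, padded with zeros.

**Layer 1.** This layer consists of vectors $R_1,\dots,R_{2D}\in\mathbb F_2^h$, mapped to
$$
Y_i=R_i+w_i .
$$
Each $Y_i$ is visible. It is also left for $i\in P$ and right for $i\in Q$. By multilinearity,
$$
\xi(u,v)=\sum_{I\subseteq[2D]}f(R_I,Y_{I^c}), \tag{A.2}
$$
where the notation places $R_i$ in the slots of $I$ and $Y_i$ in the others.

If $|I\cap P|>D/5$, apply the expansion rule with $S=P\setminus I$. It gives at most $h^{4D/5}$ cross terms. The case $|I\cap Q|>D/5$ is symmetric.

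Call the remaining sets $I$ *small*. For a small $I$, expand the slots of $I$ instead:
$$
f(R_I,Y_{I^c})=\sum_{a\in[h]^I}\psi_{I,a}\,g_{I,a}(Y_{I^c}),
\qquad \psi_{I,a}=\prod_{i\in I}R_i(a_i). \tag{A.3}
$$
Here $g_{I,a}$ is $f$ with the basis vectors $e_{a_i}$ fixed in the slots of $I$.

**Layer 2.** Treat each term of (A.3) separately. Write it as $\psi\,g(Y_J)$ with $J=P\setminus I\ne\emptyset$. We suppress the arguments $Y_{Q\setminus I}$, which are both right and visible.

For this term, add fresh coordinates $R'_i\in\mathbb F_2^h$, $i\in J$, mapped to
$$
Y'_i=R'_i+\psi Y_i .
$$
Fix a family $\mathcal S$ that contains exactly one set from each complementary pair of subsets of $J$, chosen so that $|S|\le|J|/2$ for all $S\in\mathcal S$. Define
$$
T_S=g\big((R'+Y)_S,\,R'_{J\setminus S}\big),
\qquad
\Phi=\sum_{S\in\mathcal S}g\big((Y'+Y)_S,\,Y'_{J\setminus S}\big).
$$
The quantity $\Phi$ is visible, and multilinearity gives $\sum_{S\subseteq J}T_S=g(Y_J)$.

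If $\psi=0$, then $Y'=R'$ and $\Phi=\sum_{S\in\mathcal S}T_S$. If $\psi=1$, then $Y'=R'+Y$, and
$$
\Phi=\sum_{S\in\mathcal S}T_{J\setminus S}=\sum_{S\notin\mathcal S}T_S=g(Y_J)+\sum_{S\in\mathcal S}T_S .
$$
In both cases,
$$
\psi\,g(Y_J)=\Phi+\sum_{S\in\mathcal S}T_S . \tag{A.4}
$$

The arguments of $T_S$ are left in the slots of $S$ and right in all other slots. By the expansion rule, $T_S$ is a sum of at most $h^{|J|/2}$ cross terms when $S\in\mathcal S$. For a small $I$,
$$
|I|+\frac{|J|}2=\frac D2+\frac{|I\cap P|}2+|I\cap Q|\le\frac{4D}5 .
$$
So (A.3) becomes a visible term plus at most $2^Dh^{4D/5}$ cross terms.

Summing over the $4^D$ sets in (A.2), we have written $\xi(u,v)$ as a visible term plus at most $8^Dh^{4D/5}$ cross terms. The list of pairs $(\psi,z)$ occurring in them does not depend on $\xi$.

**Layer 3.** For each cross term $\psi F(z)$, add a fresh coordinate $\omega\in\Omega_\ell$, mapped to $\tau_{z,\psi}\omega$. This is allowed because $z$ and $\psi$ are determined by $(u,v)$ and the first two layers.

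Now apply (A.1). Its first term is visible. Its second depends only on $(\omega,z)$ and its third only on $(\omega,\psi)$, so one of these is left and the other is right. Collecting the left, right, and visible terms gives $A$, $B$, and $C$ in (3.1).

**Length.** The three layers have total length at most
$$
2hD+4^Dh^{2D/5}\,hD+8^Dh^{4D/5}\exp\big(O(\sqrt\ell\log\ell)\big).
$$
We have $h^D\le hm$, $D=O(\log m/\log\log m)$, and $\ell=O((\log m)^{3/2})$. The total is therefore at most $m^{4/5+o(1)}$. $\square$

### A.5. Proof of Lemma 2

Choose a power $q_2$ of $2$ and a power $q_3$ of $3$ in $(\sqrt\ell,3\sqrt\ell\,]$. Lemma 5, applied to binary strings of length $\ell$, gives zero-one matrices $M,L$ indexed by $\mathbb F_2^\ell$ such that $M\circ L$ is the identity.

Let $\mathcal U$ be the $\mathbb F_3$-span of the columns $M_z$, and let $\mathcal V$ be the $\mathbb F_4$-span of the columns $L_z$. Both have dimension at most $\exp(O(\sqrt\ell\log\ell))$. Put $\Omega_\ell=\mathcal U\times\mathcal V$.

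Let $\zeta\in\mathbb F_4$ satisfy $1+\zeta+\zeta^2=0$. For $i\in\{1,2\}$, define the permutation
$$
\tau_{z,i-1}(x,\rho)=\big(x+iM_z,\ \zeta^i\rho+\zeta^{-x_z}L_z\big).
$$
Given $F$, let $G(x,\rho)=\sum_sF(s)\,\zeta^{x_s}\rho_s$. For $\omega=(x,\rho)$, the sum $G(\omega)+G(\tau_{z,0}\omega)+G(\tau_{z,1}\omega)$ equals
$$
\sum_sF(s)\,\zeta^{x_s}\Big[\rho_s\big(1+\zeta^{1+M_{sz}}+\zeta^{2(1+M_{sz})}\big)+\zeta^{-x_z}L_{sz}\big(\zeta^{M_{sz}}+\zeta^{2M_{sz}}\big)\Big].
$$
Since $M_{sz}\in\{0,1\}$, the first parenthesis vanishes and the second equals $M_{sz}$. Only $s=z$ survives, so the sum is $F(z)$.

Let $\Gamma=\lambda(G)$, where $\lambda:\mathbb F_4\to\mathbb F_2$ is $\mathbb F_2$-linear with $\lambda(1)=1$. This proves (A.1) for $\psi=1$. For $\psi=0$, both sides vanish. $\square$

## Appendix B. Proofs of Theorems 3 and 4

### B.1. Major Steps of the Proof

The upper bounds come from linearization. Norms of functions below are supremum norms on $[-1,1]$.

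**Lemma 3.** *For every polynomial $q$ of degree at most $k$ and every $\Pi$,*
$$
\operatorname{dev}_\phi(n,r,\Pi)\le2\|\phi-q\|+2\|q\|\sqrt{\frac{2\binom{r+k}k\log(2N)}n}.
$$

The lower bounds come from a market in which high-order differences of $\phi$ detect the sample.

**Lemma 4.** *Let $q_2>1$ and $q_3>1$ be powers of $2$ and $3$, and let $h\ge2$ and $J\ge1$ be integers. Put*
$$
D=q_2q_3-1,\qquad k=\binom D{q_2-1},\qquad \mu=2^Dh^{q_3-1}.
$$
*For every $N\ge3^{J\mu}h^D4^k$, there is a $\Pi$ with overlap $2$ that has the following property. If $n\le Jh^D/2$, $r\ge2kh^{q_2-1}+1$, and the points $a,a+\eta,\dots,a+2k\eta$ lie in $[-1,1]$, then*
$$
\operatorname{dev}_\phi(n,r,\Pi)\ge\frac{|g|}{12},
\qquad
g=2^{1-2k}\sum_{i=0}^{2k}(-1)^i\binom{2k}i\phi(a+i\eta).
$$

### B.2. Proof of Theorem 3

For the upper bound, we may assume $\phi(0)=0$, since constants do not affect the deviation. Let $k=\lceil2\pi/\epsilon\rceil$, where $\pi$ here is the usual constant. Lemma 6(b) gives a polynomial $q$ of degree at most $k$ with $\|\phi-q\|\le\epsilon/4$, and hence $\|q\|\le2$. Since $r\epsilon\ge6$,
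$$
\binom{r+k}k\le\big(e(1+r/k)\big)^k\le(r\epsilon)^k .
$$
By Lemma 3, it suffices to have $n\ge256\,\epsilon^{-2}(r\epsilon)^k\log N$. For $\epsilon\le1/144$, we have $7/\epsilon-k\ge0.7/\epsilon$ and $6^{0.7/\epsilon}\ge512\,\epsilon^{-2}$. The upper bound follows.

For the lower bound, apply Lemma 4 with $q_2=2$ and with $q_3$ the largest power of $3$ not exceeding $1/(48\epsilon)$. Then $q_3\ge3$, $q_3>1/(144\epsilon)$, and $k=D=2q_3-1$. Take $h=\lfloor r/(4q_3)\rfloor$, so that $h\ge11r\epsilon$ and $2kh+1\le r$.

Let $\phi(x)$ be the distance from $x$ to the nearest multiple of $1/D$. With $a=0$ and $\eta=1/(2D)$, we get $|g|/12=1/(24D)>\epsilon$.

Take $J=\lfloor\log N/(2\mu)\rfloor$. Then $3^{J\mu}\le N^{0.55}$, so the size condition holds for large $N$, and also $J\ge\log N/(4\mu)$. Therefore
$$
n^*\ge\frac{Jh^D}2\ge\frac14\Big(\frac h4\Big)^{q_3}\log N\ge(r\epsilon)^{1/(144\epsilon)}\log N .\qquad\square
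$$

### B.3. Proof of Theorem 4

If $\phi$ is a polynomial, apply Lemma 3 with $q=\phi$.

Conversely, suppose the first statement holds and $\phi$ is not a polynomial. Choose $q_2,q_3$ so large that $\beta D>\gamma(q_2+q_3)$. By Lemma 6(c), there are $a,\eta$ for which $g\ne0$ in Lemma 4. This value of $g$ does not depend on $h$.

Take $J=1$, $n=\lfloor h^D/2\rfloor$, and the smallest $r$ and $N$ that Lemma 4 allows. As $h\to\infty$, we have $r\log N=O(h^{q_2+q_3})$, so the assumed upper bound tends to zero. The deviation stays at least $|g|/12$, a contradiction. $\square$

### B.4. Proof of Lemma 3

Replacing $\phi$ by $q$ changes the deviation by at most $2\|\phi-q\|$. Write $\Delta_{ij}=\langle U_i,V_j\rangle$ with $U_i,V_j\in\mathbb R^r$. Each column of $q(\Delta)$ is a polynomial of degree at most $k$ in $U_i$. Thus $q(\Delta)$ has rank at most $\binom{r+k}k$ and nuclear norm at most $\binom{r+k}k^{1/2}\|q\|N$.

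Symmetrization and Lemma 6(a) give
$$
\mathbb E\Big\|\frac1n\sum_tX_t-\pi\Big\|_{\rm op}\le2\sqrt{\frac{2\log(2N)}n}.
$$
The claim follows from the duality of the nuclear and operator norms. $\square$

### B.5. Proof of Lemma 4

**Matchings.** Let $\mathcal T=[J]\times\mathbb Z_h^D$. Extend the matrices of Lemma 5 to $\mathcal T$ by
$$
M_{(j,s),(j',t)}=\mathbb 1\{j=j'\}M_{st},\qquad L_{(j,s),(j',t)}=L_{st}.
$$
Their entry-wise product is still the identity. The $\mathbb F_3$-column space $\mathcal U$ of $M$ has dimension at most $J\mu$.

Let $\mathcal I$ be the family of the $k$ subsets of $[D]$ of size $q_2-1$. Assign each term of the expansion in Lemma 5 to one member of $\mathcal I$ that contains its index set. This gives
$$
L_{\sigma,(j,t)}=\sum_{I\in\mathcal I}L_I(\sigma,t_I)\pmod2\qquad(\sigma\in\mathcal T).
$$

Let $E$ be the set of even-weight vectors in $\mathbb F_2^{\mathcal I\times\{0,1\}}$. Index rows and columns by $\mathcal U\times\mathbb Z_h^D\times E$, a set of size at most $N$. For $\tau=(j,t)$, let $X^\tau$ match $(x,w,b)$ with $(x+M_\tau,w+t,b)$.

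**Matrices.** Given $\xi\in\mathbb F_2^{\mathcal T}$, put
$$
G_I(x,y)=\sum_{\sigma\in\mathcal T}\xi_\sigma\,\mathbb 1\{x_\sigma=0\}\,L_I(\sigma,y)\pmod 2 .
$$
For a row $(x,w,b)$ and a column $(x',w',b')$, define the $2k$ bits
$$
z_{I,0}=G_I\big(x,(w'-w)_I\big)+b_{I,0},\qquad z_{I,1}=G_I\big(x',(w'-w)_I\big)+b'_{I,1}\pmod2 .
$$
Let $W$ be their sum as integers, and set $\Delta=a+\eta W$.

The bit $z_{I,0}$ depends on the column only through $w'_I$, and $z_{I,1}$ depends on the row only through $w_I$. Each is therefore a matrix of real rank at most $h^{q_2-1}$. It follows that $\Delta$ has rank at most $r$, and its entries lie in $[-1,1]$.

At a pair of $X^\tau$,
$$
W\equiv\sum_\sigma\xi_\sigma L_{\sigma\tau}\big(\mathbb 1\{x_\sigma=0\}+\mathbb 1\{x_\sigma+M_{\sigma\tau}=0\}\big)\equiv\xi_\tau\,\mathbb 1\{x_\tau\ne1\}\pmod2,
$$
because $L_{\sigma\tau}=0$ or $M_{\sigma\tau}=0$ whenever $\sigma\ne\tau$.

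For a uniformly random row, $x_\tau$ is uniform on $\mathbb F_3$, since $M_{\tau\tau}=1$. Given $(x,w)$, the mask $b$ makes $z$ uniform among the vectors of its parity. The mean of $\phi(a+\eta W)$ over even vectors minus its mean over odd vectors is $g$. Hence the mean of $\phi(\Delta)$ along $X^\tau$ equals
$$
\phi_0-\tfrac23\,g\,\xi_\tau, \tag{B.1}
$$
where $\phi_0$ depends on neither $\tau$ nor $\xi$.

To reach size $N$, take as many copies of this market as fit. They cover at least half of the types. Use the same formula for $\Delta$ between any two copies, and set $\Delta=0$ on the leftover rows and columns. The rank does not increase. Each $X^\tau$ acts within the copies and matches the leftover types in a fixed way.

**Deviation.** Generate each $X_t$ by drawing a uniform label $\tau_t\in\mathcal T$ and tossing an independent fair coin. On heads, set $X_t=X^{\tau_t}$. On tails, let $X_t$ be an independent uniform permutation. This distribution has overlap $2$.

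Let $\xi$ vanish on $\tau_1,\dots,\tau_n$ and equal $1$ elsewhere, so at least half of its values are $1$. Conditional on the labels, $\Delta$ is fixed, and the uniform component contributes equally to the expected sample mean and to the population mean. By (B.1),
$$
\left|\mathbb E\Big[\frac1{nN}\sum_t\langle X_t-\pi,\phi(\Delta)\rangle\,\Big|\,\tau_1,\dots,\tau_n\Big]\right|
\ge\frac12\cdot\frac12\cdot\frac12\cdot\frac23\,|g|=\frac{|g|}{12}.
$$
The three halves account for the coin, the covered types, and the unsampled labels. Jensen's inequality completes the proof. $\square$

## Appendix C. Technical Lemmas

The first lemma is the construction of Barrington et al. (1994) and Grolmusz (2000), in the form we use.

**Lemma 5.** *Let $q_2,q_3$ be powers of $2$ and $3$ with $q_2q_3>D$. For strings $s,t$ of length $D$ over an alphabet of size $h$, with Hamming distance $d(s,t)$, put*
$$
M_{st}=\mathbb 1\{q_3\mid d(s,t)\},\qquad L_{st}=\mathbb 1\{q_2\mid d(s,t)\}.
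$$
*Then $M\circ L$ is the identity. Modulo $3$, $M_{st}$ is a sum, over the sets $I\subseteq[D]$ with $|I|<q_3$, of functions of $(s,t_I)$. In particular, its rank over $\mathbb F_3$ is at most $\sum_{i<q_3}\binom Dih^i$. The same statements hold for $L$ modulo $2$, with $q_2$ in place of $q_3$.*

*Proof.* The only multiple of $q_2q_3$ in $\{0,\dots,D\}$ is $0$, which gives the first claim. Let $q$ be a power of a prime. For $d\ge1$, Lucas' theorem gives, modulo that prime,
$$
\sum_{i<q}(-1)^i\binom di=(-1)^{q-1}\binom{d-1}{q-1}\equiv\mathbb 1\{q\mid d\}.
$$
For $d=0$ the sum equals $1$, so the congruence holds there too. Finally,
$$
\binom{d(s,t)}i=\sum_{|I|=i}\ \prod_{l\in I}\mathbb 1\{s_l\ne t_l\},
$$
and a function of $(s,t_I)$ has rank at most $h^{|I|}$. $\square$

**Lemma 6 (Classical results).**

*(a) For fixed $N\times N$ permutation matrices $X_1,\dots,X_n$ and independent uniform signs $\varepsilon_t$, we have $\mathbb E\|\sum_t\varepsilon_tX_t\|_{\rm op}\le\sqrt{2n\log(2N)}$ (Tropp 2015, Theorem 4.1.1).*

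*(b) Every $1$-Lipschitz function on $[-1,1]$ is uniformly within $\pi/(2k+2)$ of a polynomial of degree at most $k$, where $\pi$ is the usual constant (Jackson's theorem; Cheney 1966, Chapter 4).*

*(c) A continuous function on $[-1,1]$ whose $j$th differences vanish along every arithmetic progression of $j+1$ points in the interval is a polynomial of degree less than $j$ (Whitney 1957).*
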